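# A DIRECT PROOF OF THE DETECTION BOUNDARY OF THE TRANSFORMED MULTI-LEVEL THRESHOLDING TEST

Claude

*Autonomous unpublished manuscript*

This paper revisits the detection boundary obtained by Chen, Li and Zhong (2019) for a two-sample test of high dimensional means, in which the data are transformed by a precision matrix and thresholded at many levels. The components are sub-Gaussian and exponentially mixing, the covariances are bandable, and the sparse signals are placed at random. The precision matrix is either known and banded at a slowly growing width, or estimated when the dimension is a power of the sample size. We give a self-contained proof that needs neither extreme value theory nor moment expansions under the alternative. One cumulant bound controls the noise, and the signals are handled by counting. If the centering and scale are data dependent and the level decreases very slowly, the claim below the boundary requires a rate for these two estimators. An example shows that it can fail otherwise.

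*Key words and phrases.* Anti-concentration, cumulants, data transformation, detection boundary, sparse signals, thresholding.

## 1. Introduction

In many high dimensional comparisons, two populations differ in only a few components, and only slightly in each. Given independent IID samples $\{X_{ij}\}_{j=1}^{n_i}$ in $\mathbb R^p$ with means $\mu_i$ and covariances $\Sigma_i$, $i=1,2$, consider
$$H_0:\mu_1=\mu_2\qquad\text{versus}\qquad H_1:\mu_1\ne\mu_2. \tag{1.1}$$
The detection boundary of a test describes how rare and faint the differences may be before the test loses its power.

The tests of Bai and Saranadasa (1996) and Chen and Qin (2010) are suited to dense differences. For sparse signals in independent Gaussian noise, Ingster (1997) found the optimal boundary, and Donoho and Jin (2004) attained it by higher criticism. Hall and Jin (2010) lowered the boundary by exploiting a known covariance, and Cai, Liu and Xia (2014) used an estimated precision matrix in a maximum test. Delaigle, Hall and Jin (2011) described the cost of restricting the thresholds. Zhong, Chen and Xu (2013) introduced multi-level $L_2$ thresholding for dependent non-Gaussian data. Chen, Li and Zhong (2019) (CLZ) combined it with the transformation, and their Theorem 4 gives the resulting boundary.

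The proof in CLZ, like that of Zhong, Chen and Xu (2013), passes through the limiting distribution of the statistic. It uses moment expansions under both hypotheses, a central limit theorem by blocking, a Gumbel limit under the null and a second Gumbel limit under the alternative. Two later works are close to the approach taken here. Donoho and Kipnis (2021) proved that higher criticism is powerless below its boundary by coupling the two hypotheses, for independent P-values. Qiu (2025) obtained null limits for multi-level thresholding by Gaussian approximation under stationary $\beta$-mixing.

This paper determines the boundary without identifying a limit law. We run the test under both hypotheses on the same noise, as Donoho and Kipnis do. Below the boundary, the signals move the standardized statistic by a negative power of $p$. Above it, they move the statistic by a positive power. It therefore suffices to know that the null maximum is not too large and does not concentrate near the critical value. Both facts follow from a cumulant bound in which powers of $\log p$ may be wasted. The bound is available because mixing confines each row of the precision matrix, up to a negligible error, to a polylogarithmic number of entries.

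The tools have precedents. Cumulant bounds on dependency graphs go back to Janson (1988). Band-limited smoothing followed by Taylor expansion is the device of Kane, Nelson and Woodruff (2010). The use of Gaussian anti-concentration in place of a limit law follows Chernozhukov, Chetverikov and Kato (2017).

Section 2 states the theorem. Section 3 reduces it to two propositions, and Section 4 comments on its scope. All proofs are in the Appendix, which uses no result of CLZ.

## 2. The test and its detection boundary

Write $X_{ij}=\mu_i+W_{ij}$, where the laws of the noise vectors $W_{ij}$ are the same under both hypotheses. Let $n=n_1n_2/(n_1+n_2)$, $\kappa_n=n_1/(n_1+n_2)$ and
$$\xi=\sqrt n(\bar W_1-\bar W_2),\qquad u=\sqrt n(\mu_1-\mu_2),\qquad \Sigma_n=\operatorname{Var}\xi=(1-\kappa_n)\Sigma_1+\kappa_n\Sigma_2 .$$
Throughout, $c$ and $C$ are positive constants free of $n$ and $p$, and $L_p$ is a factor bounded by a fixed power of $\log p$. All three may change between occurrences. Put $\ell=\log\log p$. The conditions are those of CLZ.

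**(C1):** $n\to\infty$, $p/n\to\infty$, $\log p=o(n^{1/3})$ and $\kappa_n\to\kappa\in(0,1)$.

**(C2):** $\mathrm E\exp\{c(W_{ij}^{(k)})^2\}\le C$ for every component $k$.

**(C3):** After some permutation of the components, the noise vectors are $\alpha$-mixing with coefficient at most $Ce^{-cL}$ at lag $L$.

**(C4):** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[c,C]$. Their $(k,l)$ entries are bounded in absolute value by $C\varphi(k-l)$, where $\varphi(x)=(1+|x|)^{-\nu-1}$ and $\nu>0$.

**(C5):** Under $H_1$, $u$ is independent of the noise, and its support $S_\beta$ is a uniformly chosen set of $\lfloor p^{1-\beta}\rfloor$ components, $1/2<\beta<1$. On $S_\beta$, $u_k^2=2r\log p$ with $r>0$.

The orderings in (C3) and (C4) need not agree. We write $d(k,l)$ for the distance between components $k$ and $l$ in the ordering of (C3).

Let $\Omega=(\omega_{kl})=\{(1-\kappa)\Sigma_1+\kappa\Sigma_2\}^{-1}$ and $\Omega(\tau)=(\omega_{kl}I\{|k-l|\le\tau\})$. Let $T^\circ$ be $\Omega(\tau)(\xi+u)$ with each component divided by its null standard deviation. The test is based on a vector $T$ and a lowest threshold $s_0$, and there are two cases.

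**(a) Known $\Omega$.** Here $T=T^\circ$ and $s_0=0$. The width $\tau$ diverges slowly: $\tau\le L_p$ and $\tau=n^{o(1)}$.

**(b) Unknown $\Omega$.** Here $p=n^{1/\theta}$ with $0<\theta<1$, $\tau\asymp(n/\log p)^{1/(2\nu+2)}$, and $s_0=1-a$ with $a=\nu\theta/(\nu+1)$. Let $\hat\Sigma=(1-\kappa_n)\hat\Sigma_1+\kappa_n\hat\Sigma_2$, where $\hat\Sigma_i$ are the sample covariances. Let $\hat\Omega$ be the banded Cholesky estimator of Bickel and Levina (2008) computed from $\hat\Sigma$, which regresses each component on its $\tau$ predecessors. Then $T_k=\{\hat\Omega(\xi+u)\}_k/\hat\omega_{kk}^{1/2}$.

For $s\in\mathcal S=(s_0,1-\eta)$, where $0<\eta<1-s_0$, define
$$t_s=\sqrt{2s\log p},\qquad g_s(y)=(y^2-1)I(|y|>t_s),\qquad J_s(T)=\sum_{k=1}^p g_s(T_k).$$
The test rejects $H_0$ when
$$\sup_{s\in\mathcal S}\frac{J_s(T)-\hat\mu(s)}{\hat\sigma(s)}\ \ge\ G_\alpha=\frac{q_\alpha+2\ell+\frac12\log\ell+b}{\sqrt{2\ell}}. \tag{2.1}$$
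Here $q_\alpha=-\log\{-\log(1-\alpha)\}$, and the value of the constant $b$ will not matter. Let $\mu_0(s)$ and $\sigma_0(s)$ be the null mean and standard deviation of $J_s(T^\circ)$. Condition (3.7) of CLZ, read uniformly in $s$ and under both hypotheses, is
$$\sup_{s\in\mathcal S}\frac{|\hat\mu(s)-\mu_0(s)|+|\hat\sigma(s)-\sigma_0(s)|}{\sigma_0(s)}=o_p(1). \tag{2.2}$$

Put $\underline\omega=\liminf_p\min_k\omega_{kk}$, $\bar\omega=\limsup_p\max_k\omega_{kk}$ and
$$\varrho_*(\beta)=\begin{cases}\big(\sqrt{s_0}-\sqrt{(1+s_0)/2-\beta}\,\big)^2,&1/2<\beta\le(2+s_0)/4,\\ \beta-1/2,&(2+s_0)/4<\beta\le3/4,\\ (1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases} \tag{2.3}$$
This is Ingster's boundary $\varrho(\beta)$ in case (a), and the boundary $\varrho_{\nu,\theta}(\beta)$ of CLZ in case (b).

**THEOREM 1.** *Assume* (C1)–(C5) *and* (2.2), *in case* (a) *or* (b).

(i) *Let $r>\varrho_*(\beta)/\underline\omega$. If $\eta$ is sufficiently small and $\alpha=\bar\Phi\{(\log p)^\varepsilon\}$ for any fixed $\varepsilon>0$, the sum of the type I and II error probabilities tends to $0$.*

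(ii) *Let $r<\varrho_*(\beta)/\bar\omega$. For every $\eta$, the sum tends to $1$ whenever $\log(1/\alpha)/\ell\to\infty$, and in particular for the levels in* (i). *It tends to $1$ for every sequence $\alpha\to0$ if $\hat\mu$ and $\hat\sigma$ are nonrandom or, more generally, if there are nonrandom $\tilde\mu,\tilde\sigma$ such that under both hypotheses*
$$\sup_{s\in\mathcal S}\frac{\sqrt\ell\,|\hat\mu(s)-\tilde\mu(s)|+\ell\,|\hat\sigma(s)-\tilde\sigma(s)|}{\sigma_0(s)}=o_p(1). \tag{2.4}$$

Theorem 1 covers both parts of Theorem 4 in CLZ, with the following conventions.

- CLZ maximize over the observed thresholds and identify this maximum with the supremum over $\mathcal S$. We use the supremum.
- For known $\Omega$ they ask for a slowly varying $\tau$, in a passage where $p$ is a power of $n$. We read this as $\tau\le L_p$ and $\tau=n^{o(1)}$. In that regime the first condition implies the second.
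- They display the regressions without an intercept. We center the data, since otherwise $\hat\Omega$ depends on the common mean. The proof uses only (A.7) about $\hat\Sigma$, so it also covers the uncentered estimator when the entries of $\mu_1,\mu_2$ are $O(L_p/\sqrt n)$, as in their simulations.

The proviso on random estimators in (ii) is an addition to the statement in CLZ, and some proviso is necessary. Take independent Rademacher noise in case (a), with $r<\varrho(\beta)$. For large $n$, $X_{11}-X_{21}$ is an integer vector exactly when $H_0$ holds. Set $\hat\mu=\mu_0$, and set $\hat\sigma=(1+\epsilon_n)\sigma_0$ on that event and $(1-\epsilon_n)\sigma_0$ off it. When $\epsilon_n=0$, the statistic in (2.1) is $\{1+o_p(1)\}\sqrt{2\ell}$ under $H_0$ by Proposition 2 of CLZ, and hence under $H_1$ by (A.11) below. If $\alpha=1/\ell$ and $\epsilon_n\to0$ slowly enough, (2.2) holds and yet both errors vanish.

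## 3. Noise, signal and estimation error

Call a nonrandom $p\times p$ matrix $A$ *admissible* if it has three properties:

- $Y=A\xi$ has unit variances, and the eigenvalues of $\operatorname{Var}Y$ are at least $c$.
- The absolute row sums of $A$ are bounded.
- Each row and column has at most $w$ nonzero entries, where $w\le L_p$ and $w=n^{o(1)}$.

For such $A$, let $\mu_s$ and $\sigma_s$ be the mean and standard deviation of $J_s(Y)$, and put $Z_s=\{J_s(Y)-\mu_s\}/\sigma_s$. Let $N_s=2p\bar\Phi(t_s)$, so that $p^{1-s}/L_p\le N_s\le p^{1-s}$. The first proposition contains what is needed about the null maximum.

**PROPOSITION 1.** *Assume* (C1)–(C4) *and let $A$ be admissible. Then:*

(i) *$cN_s\le\sigma_s^2\le L_pN_s$ for all $s\in\mathcal S$.*

(ii) *$\sup_{s\in\mathcal S}|Z_s|=O_p(\sqrt\ell)$.*

(iii) *For any nonrandom functions $x_n$ and any $\delta_n=o(\ell^{-1/2})$,*
$$P\Big[\big|\sup_{s\in\mathcal S}\{Z_s-x_n(s)\}\big|\le\delta_n\Big]\to0 .$$

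The second proposition brings cases (a) and (b) to a common form.

**PROPOSITION 2.** *Assume* (C1)–(C5), *in case* (a) *or* (b). *There is an admissible $A$ such that $|\mu_0(s)-\mu_s|+|\sigma_0(s)-\sigma_s|=o(\sigma_s)$ uniformly on $\mathcal S$, and such that the following hold with probability tending to one. Under either hypothesis, $T=Y+Au+e$, where*
$$|e|_\infty=o(1),\qquad \sum_k|g_s(Y_k+e_k)-g_s(Y_k)|\le p^{-c}\sigma_s\quad\text{for all }s\in\mathcal S. \tag{3.1}$$
*Under $H_1$,*
$$\max_k(Au)_k^2\le2\{r\bar\omega+o(1)\}\log p,\qquad \min_{k\in S_\beta}(Au)_k^2\ge2\{r\underline\omega-o(1)\}\log p. \tag{3.2}$$

The boundary then comes from the count used by Donoho and Jin (2004). Signals of strength $r$ produce about $p^{1-\beta-(\sqrt s-\sqrt r)_+^2}$ exceedances of $t_s$, while the noise fluctuates by about $p^{(1-s)/2}$. The ratio has exponent
$$\gamma(s,r)=\frac{1+s}2-\beta-(\sqrt s-\sqrt r)_+^2 . \tag{3.3}$$
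Section A.5 shows that the sign of $\gamma$ decides the outcome.

## 4. Discussion

The two cases lead to different boundaries only because they use different values of $s_0$. The Cholesky estimator enters through the single bound $|e|_\infty\le p^{-a/2-c}$. The extra factor $p^{-c}$ lets the argument cover all of $\mathcal S$, including thresholds arbitrarily close to $1-a$.

Theorem 1(ii) concerns the test (2.1) and is not a lower bound for all tests, as the Rademacher example shows. Since the proof bypasses the Gumbel limit, it makes no claim about the size of the test at a fixed level.

## APPENDIX: TECHNICAL DETAILS

### A.1. Standard results

Write $\xi=\sum_{j=1}^{n_1+n_2}V_j$, where the independent vectors $V_j$ are the noise vectors multiplied by $\sqrt n/n_1$ or $-\sqrt n/n_2$. We use $\|\cdot\|_q$ for the $L^q$ norm and $|\cdot|_\infty$ for the largest absolute entry. Inequalities between vectors are componentwise. An event is *overwhelming* if its complement has probability $O(p^{-C})$ for every $C$.

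*Mixing.* Mixing coefficients are subadditive over independent sequences (Bradley (2005), Theorem 5.1). Hence those of $\xi$ are at most $Cne^{-cL}$ in the ordering of (C3). We use Davydov's inequality $|\operatorname{Cov}(U,U')|\le8\alpha(U,U')^{1/2}\|U\|_4\|U'\|_4$. We also use Rosenthal's inequality $\|\sum U_k\|_q^2\le C_q\sum\|U_k\|_{q+1}^2$, $q\ge2$, for centered, exponentially mixing sequences (Doukhan (1994), Sections 1.2.2 and 1.4.1). For a noise vector $W$, they give
$$|\mathrm EW^{(k)}W^{(l)}|\le Ce^{-cd(k,l)},\qquad \sum_{k,k'}|\mathrm EW^{(l)}W^{(k)}W^{(k')}|\le C,\qquad \|x^TW\|_q\le C_q|x|_2. \tag{A.1}$$
For the middle bound, note that the larger gap among three components separates one centered factor from the other two. For martingale differences we use Burkholder's inequality $\|\sum U_j\|_q^2\le C_q\sum\|U_j\|_q^2$.

*Inverses.* If a boundedly invertible matrix on $\ell^2(\mathbb Z)$ has entries $O\{\varphi(k-l)\}$, so does its inverse. Exponential decay is also inherited, possibly with a smaller rate (Jaffard (1990)). For a countable family of finite matrices with common bounds, the constants are uniform, as one sees by placing the family along the diagonal of one infinite matrix. By (C4) and (A.1), the entries of $\Omega$ and $\Omega_n=\Sigma_n^{-1}$ are therefore bounded by
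$$C\min\{\varphi(k-l),e^{-cd(k,l)}\}. \tag{A.2}$$

*Moderate deviations.* Suppose that independent centered $U_j$ have total variance one and $|\mathrm EU_j^k|\le k!\,\epsilon^{k-2}\mathrm EU_j^2$ for $k\ge3$. Then $P(\sum U_j>t)=\bar\Phi(t)[1+O\{(1+t)^3\epsilon\}]$ for $0\le t=o(\epsilon^{-1/3})$ (Saulis and Statulevičius (1991), Theorem 3.1). Thus, if $|x|_1\le C$ and $x^T\xi$ has unit variance,
$$P(x^T\xi>t)=\bar\Phi(t)[1+O\{(1+t)^3n^{-1/2}\}],\qquad 0\le t\le C\sqrt{\log p}. \tag{A.3}$$
The relative error is $o(1)$ by (C1). Such forms are also uniformly sub-Gaussian.

*Anti-concentration.* If $\Gamma\in\mathbb R^K$ is centered Gaussian with unit variances, then for $\delta>0$,
$$P(\Gamma\le x+\delta)-P(\Gamma\le x)\le\delta(\sqrt{2\log K}+2) \tag{A.4}$$
(Nazarov (2003); Chernozhukov, Chetverikov and Kato (2017), Lemma A.1).

From now on we replace $y^2$ by $\min(y^2,\log^2p)$ in $g_s$. By sub-Gaussianity, this changes the means and standard deviations by $O(p^{-C})$ for every $C$. It changes none of the sums with probability tending to one; for $T$, this follows from the bounds on $Au$ and $|e|_\infty$ in Section A.4. The supremum norm and total variation of $g_s$ are now at most $L_p$.

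### A.2. The cumulant bound

Let $A$ be admissible, and let $d_A(k,l)$ be the $d$-distance between the supports of rows $k$ and $l$. For given $k$ and $L$, at most $2w^2$ indices $l$ have $d_A(k,l)=L$. In this subsection, $c$, $C$ and $L_p$ do not depend on $j$.

**LEMMA 1.** *Split $k_1,\dots,k_j$ into two groups at $d_A$-distance greater than $L$. The distribution function of $(Y_{k_1},\dots,Y_{k_j})$ is within $C^jnw\,e^{-cL/j}$ of that of a vector with uniformly sub-Gaussian components in which the two groups are independent.*

PROOF. Let $U,U'\in\mathbb R^j$ have mixing coefficient $\epsilon$, and let $U''$ be a copy of $U'$ independent of $U$. Round each component of $U$ down and up to the grid formed by its quantiles of orders $i/Q$, $0<i<Q$, and $\pm\infty$. The resulting vectors $U^-\le U\le U^+$ take at most $(Q+1)^j$ values each. Every open gap of a grid has probability at most $1/Q$, so $P(U^-\le y)-P(U^+\le y)\le j/Q$ for all $y$. Summing over the values of $U^\pm$ gives
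$$|P(U+U'\le y)-P(U+U''\le y)|\le j/Q+(Q+1)^j\epsilon .$$

Now arrange the union of the $j$ row supports in the ordering of (C3), and cut it at every gap longer than $L$. There are at most $jw$ clusters, and none meets the supports of both groups. The vector $(Y_{k_i})$ is a sum of one contribution from each cluster. Make these contributions independent one at a time, using the last display with $\epsilon=Cne^{-cL}$ and $Q=\lceil e^{cL/(j+1)}\rceil$. The errors add, because convolution does not increase the distance between distribution functions. The bounded row sums of $A$ give sub-Gaussianity. ∎

**LEMMA 2.** *Let $H_i=\sum_kf_{ik}(Y_k)$, where every $f_{ik}$ has supremum norm and total variation at most $L_p$. Put $m_i=\sum_kP\{f_{ik}(Y_k)\ne0\}$. For all $j\ge2$,*
$$|\operatorname{cum}(H_1,\dots,H_j)|\le(j^CL_p)^j(1+\min_im_i).$$
*Moreover, $|H_1-\mathrm EH_1|\le L_p\sqrt{1+m_1}$ with overwhelming probability.*

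PROOF. Suppose that $m_1$ is the smallest. Expand the cumulant over tuples $(k_1,\dots,k_j)$, and join two entries of a tuple if their $d_A$-distance is at most $L=j^2\log^2p$. Each term is a combination of products of moments, with absolute coefficients summing to at most $j^j$.

For a disconnected tuple, Lemma 1 applies with error at most $p^{-j}$, and the cumulant of the comparison vector vanishes. A function of bounded variation is a constant plus a signed mixture of indicators of half-lines. Hence every moment changes by at most $L_p^jp^{-j}$. The disconnected tuples, at most $p^j$ in number, contribute at most $(j^CL_p)^j$.

For given $k_1$, counting spanning trees shows that there are at most $j^j(Cw^2L)^{j-1}$ connected tuples. Each contributes at most $(jL_p)^jP\{f_{1k_1}(Y_{k_1})\ne0\}$. This proves the first claim.

For even $q$, the $q$th central moment is a sum of at most $q^q$ products, each of at most $q/2$ cumulants. Thus $\|H_1-\mathrm EH_1\|_q\le q^CL_p\sqrt{1+m_1}$. Apply Markov's inequality with $q\asymp\log^2p$. ∎

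Put $m(\mathcal I)=\sum_kP(|Y_k|\in\mathcal I)$, and let $f(y)$ be either $1$ or $\min(y^2,\log^2p)$. With overwhelming probability, the sums $H_{\mathcal I}=\sum_kf(Y_k)I(|Y_k|\in\mathcal I)$ satisfy
$$|H_{\mathcal I}-\mathrm EH_{\mathcal I}|\le L_p\sqrt{1+m(\mathcal I)}\qquad\text{for all intervals }\mathcal I. \tag{A.5}$$
To see this, cut the half-line into $O(p)$ points and open gaps, with each gap of $m$-mass at most one. Apply Lemma 2 to the $O(p^2)$ unions of consecutive pieces. Every interval lies between two such unions whose masses differ by at most two, and $f\ge0$.

### A.3. Proof of Proposition 1

*Variance.* Lemma 2 and (A.3) give the upper bound in (i). For the lower bound, write $t=t_s$, $\pi=N_s/p$ and $v_{kl}=\operatorname{Cov}\{g_s(Y_k),g_s(Y_l)\}$. Since $g_s\le0$ on $[-1,1]$ and $g_s(y)\ge3$ for $|y|>\max(t,2)$, (A.3) gives $v_{kk}\ge c\pi$.

If two uniformly sub-Gaussian pairs have distribution functions within $\epsilon$, the corresponding covariances of $g_s$ differ by at most $C\sqrt\epsilon$. Indeed, write $g_s(y)=\int I(|y|>x)\,dg_s(x)$ and bound the difference of the joint tails at $(x,x')$ by $C\sqrt\epsilon\,e^{-c(x^2+x'^2)}$. Lemma 1 therefore gives $|v_{kl}|\le Cne^{-cd_A(k,l)}$. Hence the indices $l$ with $d_A(k,l)>C(\log n+t^2)$ contribute $o(\pi)$ to $\sum_l|v_{kl}|$, if $C$ is large.

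At most $n^{o(1)}(1+t)^2$ indices $l\ne k$ remain, and for them
$$v_{kl}\ge-C\min\{n^{-1/4},(1+t)^4\pi^2\}\ge-Cn^{-1/12}(1+t)^3\pi^{4/3}.$$
For the first term in the minimum, the bivariate Berry–Esseen theorem (Bhattacharya and Ranga Rao (1976)) puts the distribution function of $(Y_k,Y_l)$ within $Cn^{-1/2}$ of the Gaussian one. For a Gaussian pair the covariance is nonnegative, because the Hermite expansion of $g_s$ has only even terms. The second term is trivial for $t<1$. For $t\ge1$ it follows from $g_s\ge0$ and $\mathrm Eg_s(Y_k)\le Ct^2\pi$. As $(1+t)^5\pi^{1/3}$ is bounded, these indices contribute at least $-o(\pi)$. This proves (i).

*Discretization.* Divide $\mathcal S$ into the level sets of $\lfloor(\log p)^{C_0}\log m((t_s,\infty))\rfloor$. There are $K\le L_p$ cells; choose a point $s_i$ in each. For $s<s'$ in one cell,
$$m((t_s,t_{s'}])\le C(\log p)^{-C_0}N_{s'} .$$
Take $C_0$ large and recall that $N_{s'}\ge p^{\eta/2}$. By (A.5) and (i), the centered versions of $J_s(Y)$ and $J_{s'}(Y)$ differ by at most $\sigma_{s'}/\log p$. By Lemma 2, so do $\sigma_s$ and $\sigma_{s'}$. Thus, with overwhelming probability,
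$$|Z_s-Z_{s_i}|\le C(1+|Z_{s_i}|)/\log p\qquad\text{for all }i\text{ and all }s\text{ in cell }i. \tag{A.6}$$

*Gaussian comparison.* Let $Z=(Z_{s_1},\dots,Z_{s_K})$, and let $\Gamma$ be centered Gaussian with the same covariance. We claim that
$$\sup_x|P(Z\le x)-P(\Gamma\le x)|\to0.$$
By Lemma 2 and (i), the joint cumulants of $Z$ of order $j\ge3$ are bounded by $(j^CL_p)^jp^{-\eta(j-2)/4}\le(j^Cp^{-c})^j$. A set of size $j$ has at most $j!$ partitions. Hence, as formal power series with multi-indices $\lambda$,
$$\mathrm Ee^{v^TZ}=\mathrm Ee^{v^T\Gamma}\sum_\lambda b_\lambda v^\lambda,\qquad b_0=1,\qquad \sum_{|\lambda|=j}|b_\lambda|\le(Kj^Cp^{-c})^j .$$
Comparing coefficients gives $\mathrm E\Pi(Z)=\sum_\lambda b_\lambda\mathrm E\,\partial^\lambda\Pi(\Gamma)$ for every polynomial $\Pi$. Put $\Lambda=K\log^2p$, and let $q$ be the least even integer above $9K^2\Lambda^2$, so that $q\le L_p$. The choice $\Pi(z)=z_i^q$ gives $\mathrm EZ_{s_i}^q\le2q^{q/2}$.

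Let $\zeta$ have independent components with density $\{\sin(y/2)/y\}^2$ up to normalization, and put $F(z)=P(z+\zeta/\Lambda\le x)$. The characteristic function of a component is $(1-|v|)_+$, so Fourier inversion gives $|\partial^\lambda F|\le\Lambda^{|\lambda|}$. Also $P(|\zeta|_\infty/\Lambda>1/\log p)\to0$. By (A.4), it suffices to show that $\mathrm EF(Z)-\mathrm EF(\Gamma)\to0$ uniformly in $x$.

Let $\Pi$ be the Taylor polynomial of $F$ at zero of degree $q-1$. For $|\lambda|=j<q$,
$$\mathrm E|\partial^\lambda(F-\Pi)(\Gamma)|\le\frac{\Lambda^q(K\sqrt q)^{q-j}}{(q-j)!}\le q^j(e/3)^q .$$
In the same way, $\mathrm E|(F-\Pi)(Z)|\le2(e/3)^q$. It follows that $|\mathrm E\,\partial^\lambda\Pi(\Gamma)|\le2q^j$, and so
$$|\mathrm EF(Z)-\mathrm EF(\Gamma)|\le3(e/3)^q+2\sum_{j\ge1}(Kq^{C+1}p^{-c})^j\to0 .$$
This proves the claim.

*Conclusion.* Since $|\Gamma|_\infty=O_p(\sqrt\ell)$, the claim for $Z$ and $-Z$, together with (A.6), gives (ii). Let $x_i$ be the infimum of $x_n$ over cell $i$. By (A.6),
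$$\sup_s\{Z_s-x_n(s)\}=\max_i(Z_{s_i}-x_i)+o_p(\ell^{-1/2}).$$
The claim and (A.4) now give (iii). ∎

### A.4. Proof of Proposition 2

*The matrix and the signals.* In case (a), start from $\Omega(\tau)$. In case (b), start from $\Omega_n$ and delete the entries with $d(k,l)>\log^2p$, which by (A.2) are smaller than every power of $p$. Obtain $A$ by rescaling the rows so that $A\xi$ has unit variances. By (A.2) and the identity $\Omega_n-\Omega=\Omega_n(\Omega^{-1}-\Sigma_n)\Omega$, the unscaled matrix differs from $\Omega$ by a symmetric matrix with absolute row sums $o(1)$. Thus $A$ is admissible, and $A_{kl}=\omega_{kl}/\sqrt{\omega_{kk}}+o(1)$ uniformly.

As in Hall and Jin (2010), randomly placed signals are well separated. Two given components both carry signals with probability at most $p^{-2\beta}$. So with probability tending to one, no row support of $A$ contains two signals, and no two signals have $|k-l|\le p^{\beta-1/2}$. Since $\omega_{kl}^2\le\omega_{kk}\omega_{ll}$, (3.2) follows.

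In case (a), $e=0$, $\mu_0(s)=\mu_s$ and $\sigma_0(s)=\sigma_s$, so the proof is complete. The rest concerns case (b). Write $U\prec y$ if, for every $\epsilon>0$, $|U|\le p^\epsilon y$ holds simultaneously for all indices involved, with probability tending to one.

*Bias of the estimator.* Let $R_j$ be the inverse of the block of $\Sigma_n$ indexed by $\{\max(1,j-\tau),\dots,j\}$, padded with zeros. Let the $j$th row of $B$ be that of $R_j$, and put $D=\operatorname{diag}(1/B_{jj})$. Define $\hat R_j,\hat B,\hat D$ in the same way from $\hat\Sigma$, and $B_*,D_*$ from $\Sigma_n$ with $\tau=p$. The regression formula for a row of an inverse gives
$$\hat\Omega=\hat B^T\hat D\hat B,\qquad \Omega_n=B_*^TD_*B_* .$$
The entries of $R_j$, $B$ and $B_*$ are $O\{\varphi(k-l)\}$ by Jaffard's theorem, and the diagonal entries of $D,D_*$ lie in $[c,C]$.

Let $v$ be the part of the $j$th row of $B_*$ outside the band. The $j$th row of $B-B_*$ is $R_j\Sigma_nv-v$, whose entries are $O(\tau^{-\nu-1})$. The entries of $B^TDB-\Omega_n$ are then $O(\tau^{-\nu-1})$ too. Since $B^TDB$ is banded, they are $O\{\varphi(\tau+|k-l|)\}$. Each row thus has Euclidean norm $O(\tau^{-\nu-1/2})$, and (A.1) with Burkholder's inequality gives
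$$|(B^TDB-\Omega_n)\xi|_\infty\prec\sqrt{\tau/n}.$$

*Fluctuation of the estimator.* Put $\mathcal E=\sum_jV_jV_j^T-\Sigma_n$. Moment bounds give
$$|\xi|_\infty\prec1,\qquad|\mathcal E|_\infty\prec n^{-1/2},\qquad|\hat\Sigma-\Sigma_n-\mathcal E|_\infty\prec n^{-1}. \tag{A.7}$$
Since $\tau/\sqrt n\le Cp^{-a/2}$, the Neumann series yields $|\hat R_j-R_j+R_j\mathcal ER_j|_\infty\prec\tau/n$. Let $\Delta$ be the banded matrix with $\Delta_{jk}=-(R_j\mathcal ER_j)_{jk}$. Then $|\hat B-B-\Delta|_\infty\prec\tau/n$, while $\Delta$ and $\hat D-D$ have entries $\prec n^{-1/2}$. Multiplying out,
$$|\hat\Omega-B^TDB|_\infty\prec n^{-1/2},\qquad |(\hat\Omega-B^TDB-B^TD\Delta-\Delta^TDB)\xi|_\infty\prec n^{-1/2}+\tau^2/n .$$
The linear terms are controlled through the identities
$$(\Delta\xi)_j=-\sum_lB_{jl}(\mathcal ER_j\xi)_l,\qquad(\Delta^TDB\xi)_k=-\sum_l\varphi(k-l)\,(\mathcal EB^TD^{(kl)}DB\xi)_l .$$
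Here $D^{(kl)}$ is diagonal with $j$th entry $(R_j)_{kl}/\varphi(k-l)$, which is bounded and vanishes unless $k\le j\le k+\tau$. Both linear terms are therefore $\prec\sqrt{\tau/n}$ once we show that
$$\|(\mathcal EQ\xi)_l\|_q\le C_q\sqrt{\tau/n} \tag{A.8}$$
for every fixed $q\ge2$ and every nonrandom $Q$ with bounded absolute row and column sums and $O(\tau)$ nonzero rows.

To prove (A.8), let $U_i=V_i^{(l)}V_i-\mathrm E(V_i^{(l)}V_i)$, restricted to those rows. Then $(\mathcal EQ\xi)_l=\sum_{i,j}U_i^TQV_j$. By (A.1), $\|x^TV_j\|_q\le C_q|x|_2/\sqrt n$ and $\|x^TU_j\|_q\le C_q|x|_2/n$. The terms with $i\ne j$ form a martingale with differences
$$\Big(\sum_{i<j}U_i\Big)^TQV_j+U_j^T\Big(Q\sum_{i<j}V_i\Big).$$
The Euclidean lengths of the two vectors in parentheses have $L^q$ norms $O(\sqrt{\tau/n})$ and $O(\sqrt\tau)$. Conditioning on the past shows that each difference has $L^q$ norm $O(\sqrt\tau/n)$, so their sum has norm $O(\sqrt{\tau/n})$. The terms with $i=j$ are independent, with norms $O(\tau n^{-3/2})$. Their centered sum has norm $O(\tau/n)$, and their total mean is $O(n^{-1/2})$ by the middle bound in (A.1). This proves (A.8).

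*The bound on $e$.* The estimates above show that $(\hat\Omega-\Omega_n)_{kl}\prec\varphi(\tau+|k-l|)$. In particular, the diagonal errors are $\prec n^{-1/2}$. By the separation of the signals, $|(\hat\Omega-\Omega_n)u|_\infty\prec\tau^{-\nu-1}+\tau^{-\nu}p^{1/2-\beta}$. Since $\operatorname{Var}(\Omega_n\xi)=\Omega_n$, standardizing gives
$$|e|_\infty\prec\sqrt{\tau/n}+\tau^2/n+\tau^{-\nu}p^{1/2-\beta}.$$
Both $\tau/\sqrt n$ and $\tau^{-\nu}$ are at most $L_pp^{-a/2}$, and $\tau\ge p^c$. Hence $|e|_\infty\le h=p^{-a/2-c}$ with probability tending to one.

*Effect on the sums.* By (A.5) and (A.3), with overwhelming probability every $s\in\mathcal S$ and every vector $e$ with $|e|_\infty\le h$ satisfy
$$\begin{aligned}\sum_k|g_s(Y_k+e_k)-g_s(Y_k)|&\le L_p\#\{k:||Y_k|-t_s|\le h\}+L_ph\,\#\{k:|Y_k|>t_s\}\\&\le L_p\{1+(h+n^{-1/2})N_s\}\le p^{-c}\sqrt{N_s}.\end{aligned} \tag{A.9}$$
The last step uses $p^{\eta/2}\le N_s\le p^a$ and $a<\theta$. This proves (3.1).

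*Centering and scale.* Let $\mathcal N$ be standard normal. For any admissible matrix, uniformly on $\mathcal S$,
$$\mu_s=p\,\mathrm Eg_s(\mathcal N)+o(\sqrt{N_s}),\qquad\sigma_s^2=\{1+o(1)\}\,p\,\mathrm Eg_s^2(\mathcal N). \tag{A.10}$$
Indeed, by (A.3) the first two moments of $g_s(Y_k)$ differ from the Gaussian ones by $O\{L_pN_s/(p\sqrt n)\}$, and $L_pN_s/\sqrt n=o(\sqrt{N_s})$. The covariances at large $d_A$-distance were shown to be negligible in Section A.3. For each $k$, at most $L_p$ indices $l\ne k$ remain. For them,
$$P(|Y_k|>t_s,\,|Y_l|>t_s)\le\sum_\pm P(|Y_k\pm Y_l|>2t_s)\le p^{-c}N_s/p,$$
because $c\le\operatorname{Var}(Y_k\pm Y_l)\le4-c$ and $s>s_0>0$. Their covariances are therefore negligible too.

Finally, deleting the entries of $\Omega(\tau)$ with $d(k,l)>\log^2p$ and rescaling gives another admissible matrix $A'$. Under $H_0$, $|T^\circ-A'\xi|_\infty\le h$ with overwhelming probability. By (A.9) and $|J_s|\le pL_p$, we get $\|J_s(T^\circ)-J_s(A'\xi)\|_2=o(\sqrt{N_s})$. Applying (A.10) to both $A$ and $A'$ completes the proof. ∎

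### A.5. Proof of Theorem 1

By (3.3), $\gamma(s,r)<0$ for $s<2\beta-1$. For $s\ge2\beta-1$, we have $\gamma(s,r)\ge0$ exactly when
$$\sqrt r\ge\sqrt s-\sqrt{(1+s)/2-\beta}.$$
The right side decreases up to $s=4\beta-2$ and increases afterwards. Its minimum over $[\max(s_0,2\beta-1),1]$ is therefore $\sqrt{\varrho_*(\beta)}$. Thus $\max_{s\in[s_0,1]}\gamma(s,r')<0$ if $r'<\varrho_*(\beta)$. If $r'>\varrho_*(\beta)$, then $\gamma(s,r')>0$ for some $s\in(s_0,1)$.

Take $A$ from Proposition 2, use the same noise under both hypotheses, and put
$$\hat Z_s=\frac{J_s(T)-\mu_s}{\sigma_s},\qquad\hat x(s)=\frac{\hat\mu(s)+G_\alpha\hat\sigma(s)-\mu_s}{\sigma_s}.$$
By (2.2), $\hat x(s)=G_\alpha\{1+o_p(1)\}$ uniformly. With probability tending to one, the test rejects if $\sup_s\{\hat Z_s-\hat x(s)\}$ is positive and accepts if it is negative. Under $H_0$, (3.1) shows that, with probability tending to one,
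$$\sup_{s\in\mathcal S}|\hat Z_s-Z_s|\le p^{-c}. \tag{A.11}$$
Under $H_1$, let $\mathcal A$ be the support of $Au$, so that $|\mathcal A|\le wp^{1-\beta}$. By (3.1), uniformly in $s$ and with probability tending to one,
$$\hat Z_s=Z_s+\sigma_s^{-1}\sum_{k\in\mathcal A}\{g_s(T_k)-g_s(Y_k)\}+O(p^{-c}). \tag{A.12}$$
The expectations below are conditional on $u$, which is independent of $Y$.

*Part* (i). Here $G_\alpha/\sqrt\ell\to\infty$ and $G_\alpha\le L_p$. The type I error vanishes by (A.11) and Proposition 1(ii).

Choose $r'$ with $\varrho_*(\beta)<r'<r\underline\omega$, then $s\in(s_0,1)$ with $\gamma=\gamma(s,r')>0$, and let $\eta<1-s$. For large $p$ we have $g_s\ge0$. The sum $\sum_{k\in\mathcal A}g_s(Y_k)$ has mean at most $L_pp^{1-\beta-s}=o(\sigma_s)$. By (3.1) and (3.2), $g_s(T_k)\ge1$ for each $k\in S_\beta$ such that
$$\operatorname{sign}\{(Au)_k\}\,Y_k>(t_s-t_{r'})_+ .$$
By (A.3), the expected number of such $k$ is at least $p^{(1-s)/2+\gamma}/L_p$. By Lemma 2, the number exceeds half its mean with probability tending to one. Now (A.12) and Proposition 1(i) give $\hat Z_s\ge p^{\gamma/2}>\hat x(s)$ with probability tending to one. The type II error vanishes.

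*Part* (ii). Choose $r'$ with $r\bar\omega<r'<\varrho_*(\beta)$, and $c_1>0$ with $\gamma(\cdot,r')\le-4c_1$ on $[s_0,1]$. By (3.1) and (3.2), the $k$th summand in (A.12) vanishes unless $|Y_k|>t_s-t_{r'}$. The number of such $k\in\mathcal A$ is nonincreasing in $s$, and by (A.3) its mean is at most $L_pp^{(1-s)/2-4c_1}$. Apply Markov's inequality on a fixed grid of mesh $c_1$ starting at $s_0$. With probability tending to one, the number is at most $p^{(1-s)/2-2c_1}$ for all $s$. Each summand is bounded by $L_p$, so (A.11) holds under $H_1$ as well.

If $\log(1/\alpha)/\ell\to\infty$, then $G_\alpha/\sqrt\ell\to\infty$. By Proposition 1(ii), the rejection probability tends to zero under both hypotheses, and the sum of the errors tends to one.

For general $\alpha\to0$, passing to subsequences leaves only the case $G_\alpha=O(\sqrt\ell)$. Then (2.4) gives $\hat x(s)=x_n(s)+o_p(\ell^{-1/2})$ uniformly, with the same nonrandom $x_n$ under both hypotheses. By (A.11) and Proposition 1(iii), the decision under either hypothesis equals $I[\sup_s\{Z_s-x_n(s)\}>0]$ with probability tending to one. This indicator depends only on the noise. The two rejection probabilities therefore differ by $o(1)$, and the sum of the errors tends to one. ∎
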